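# The Trade-off between Spectrum and Cost in Capacitated Multi-Layer Network Design with Unsplittable Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem asks for a cheapest set of subband installations that carries given traffic, where two installations of one subband may not share a fibre. We study how well it can be solved when the set $W$ of subbands may be enlarged by a factor $\beta$. The physical layer is any bidirected graph on $n$ nodes, every node has a multiplexer, subbands have equal costs, and routing costs are symmetric.

We give a polynomial-time algorithm that uses $O(\beta)|W|+O(n^3)$ subbands and costs $O(\beta n^{1/\beta})$ times the optimum. For fixed $\beta$, a polynomial loss is unavoidable. Some feasible instances need $n^{\Omega(1/(\beta^2\log^4 2\beta))}$ hops per demand on average in every design with $\beta|W|$ subbands. Unless NP = ZPP, no polynomial-time algorithm using $\beta|W|$ subbands achieves ratio $n^{1/(2\beta)^{c}}$, for an absolute constant $c$. Both lower bounds hold even when $|W|\ge n^3$. Moreover, the cut formulation keeps a polynomial integrality gap after all valid inequalities of the virtual layer are added.

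*Keywords:* Multi-layer network design, optical networks, wavelength conversion, approximation algorithm, integrality gap.

## 1. Introduction

An optical network consumes two resources. One is equipment: each time a signal leaves the optical domain, devices must terminate and regenerate it. The other is spectrum: between two such stops the signal keeps the same subband, which no other signal may use on the same fibre. Stopping at every node makes the best use of the spectrum but needs the most equipment. Never stopping may require far more subbands than any fibre has signals. Multi-layer design consists largely in choosing a point between these extremes.

Benhamiche, Mahjoub, Perrot and Uchoa [7] model this choice as the CMLND-U problem. They study five families of valid inequalities and use them in a branch-and-cut algorithm. Large root gaps remain in their experiments, and they suggest looking for further inequalities based on the demands. Like earlier exact methods for two-layer design [11, 18], their approach has no worst-case guarantee. This leaves a basic question: how much spare spectrum makes the problem approximable, and how much equipment does that spectrum save?

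Earlier work mostly concerns the two extremes. Without conversion, the number of wavelengths can exceed the load by a polynomial factor [1], and colouring fixed routes is polynomially hard [17]. Andrews and Zhang [4] prove super-constant hardness for multi-fibre variants. For disjoint paths with congestion, Andrews et al. [3] prove polylogarithmic hardness, and Chuzhoy and Li [10] give a polylogarithmic approximation with congestion two. At the other extreme, [16, 19, 20] ask which converters allow the number of wavelengths to match the load. In between, cutting routes into pieces of $\beta$ arcs and colouring greedily multiplies the spectrum by $\beta$ and leaves up to about $n/\beta$ hops per demand. We know of no better published trade-off for arbitrary networks and constant $\beta$.

### Our contribution

We work in the setting stated in the abstract and made precise in Section 2.

- Theorem 1 replaces $n/\beta$ by $O(\beta n^{1/\beta})$, using $O(\beta)|W|+O(n^3)$ subbands. The bound is an approximation ratio, valid for arbitrary unsplittable demands.
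- Theorem 2 shows that every constant $\beta$ leaves polynomially many hops necessary, even with free routing and maximum degree three.
- Corollary 1 shows that no inequalities of the virtual layer can bring the integrality gap below a polynomial.
- Theorem 3 shows that, unless NP = ZPP, the polynomial loss persists for efficient algorithms on instances that admit one hop per demand.

Thus, for large fixed $\beta$ and $|W|\ge n^3$, the worst-case average hop count for full-size demands is $n^{1/\beta^{\Theta(1)}}$. So is the best approximation ratio, unless NP = ZPP. The exponents of our upper and lower bounds do not match.

The algorithm uses ball growing [5, 12], the integrality of single-commodity flows as in one-to-many wavelength routing [8], and approximate separation [13, 15]. The lower bounds combine randomly crossing routes, as in [3], with routes along lattice lines, as in [14]. Their main new step bounds the total distance that one subband can cover when arbitrary detours are allowed.

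Section 2 defines the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 concludes, and three technical proofs are in the appendices.

## 2. The problem

### 2.1. Definition and notations

The physical layer is a digraph $G_2=(V,A_2)$ on $n\ge2$ nodes, without parallel arcs, in which the reverse of every arc is present. The virtual layer $G_1=(V,A_1)$ is complete. Each arc $a\in A_2$ has a cost $b(a)\ge0$, equal to that of its reverse. Each commodity $k\in K$ has an origin $o_k$, a destination $t_k\neq o_k$ and a size $0<D^k\le C$.

A *lightpath* is a directed path $P$ of $G_2$ together with a subband. It installs that subband on the virtual link joining its ends, at cost $\gamma(P)=1+b(P)$.

**Definition 1.** *A design is a set of lightpaths, together with a chain of lightpaths from $o_k$ to $t_k$ for each $k\in K$, such that*

*(i) lightpaths with the same subband are arc-disjoint and have distinct ordered pairs of ends,*

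*(ii) the commodities using any one lightpath have total size at most $C$.*

The cost of a design is the sum of the costs of its lightpaths. An instance is *feasible* if some design uses only the subbands of the given set $W$. We write OPT for the least cost of such a design.

### 2.2. Integer linear programming formulation

The formulation of [7] has three sets of binary variables. The variable $y_{ew}$ installs subband $w$ on link $e$, the variable $x^k_{ew}$ routes $k$ on that installation, and $z^{ew}_a$ puts arc $a$ on its physical path. With our costs, it minimizes $\sum y_{ew}+\sum b(a)z^{ew}_a$ subject to

$$\sum_{e\in\delta^+_{G_1}(T)}\sum_{w} x^k_{ew}\ge1\qquad \forall k,\ \forall T\subset V:\ o_k\in T,\ t_k\notin T,\tag{1}$$

$$\sum_w x^k_{ew}\le1\qquad\forall k,e,\tag{2}$$

$$\sum_k D^kx^k_{ew}\le Cy_{ew}\qquad\forall e,w,\tag{3}$$

$$\sum_{a\in\delta^+_{G_2}(T)}z^{ew}_a\ge y_{ew}\qquad\forall w,\ \forall e=(u,v),\ \forall T\subset V:\ u\in T,\ v\notin T,\tag{4}$$

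$$\sum_e z^{ew}_a\le1\qquad\forall w,a.\tag{5}$$

A *virtual-layer inequality* is an inequality valid for all binary $(x,y)$ satisfying (1)–(3). The cutset, flow-cutset, clique, Min Set I and Min Set II inequalities of [7] are all of this kind.

## 3. Approximation algorithm

**Theorem 1.** *There is a polynomial-time algorithm that, given a feasible instance and an integer $\beta\ge1$, returns a design with $O(\beta)|W|+O(n^3)$ subbands and cost $O(\beta n^{1/\beta})\,\mathrm{OPT}$. If $b=0$, the additive term is $O(n^2)$. If moreover all $D^k=C$, the design has $O(\beta n^{1/\beta})|K|$ lightpaths. All hidden constants are absolute.*

Components can be treated separately, so we assume that $G_2$ is connected. Put

$$\varepsilon=\frac1{2\beta},\qquad J=\lceil\log_2n\rceil+1,\qquad H=(1+\varepsilon)^J\le3n^{1/\beta}.$$

### 3.1. Patterns

A *pattern* is a family of arc-disjoint paths with distinct ordered pairs of ends. It is what one subband can carry. We will price patterns by a pseudometric $d$ on $V$ and a number $\mu>0$.

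For a path $P$ from $u$ to $v$, write $d(P)=d(u,v)$. Extend $d$, $b$ and $\gamma$ additively to families of paths, weighted or not. The *profit* of a family $\mathcal P$ is $d(\mathcal P)-\mu\gamma(\mathcal P)$.

The single arcs of positive profit form a pattern. Let $\Pi_0$ be its profit. For all $\pi\in[0,1]^{A_2}$,

$$\sum_a\pi_ad(a)\le\Pi_0+\mu\sum_a\pi_a\gamma(a).\tag{6}$$

The first lemma shows that requiring distinct ends costs only a constant factor.

**Lemma 1.** *Given a family $\mathcal P$ of arc-disjoint paths, one can find in polynomial time a pattern whose profit $\Pi$ satisfies $\Pi\ge\Pi_0$ and $d(\mathcal P)-8\mu\gamma(\mathcal P)\le27\Pi$.*

*Proof.* See Appendix A. □

### 3.2. Finding a profitable pattern

Put $r_j=(32\mu/\varepsilon)(1+\varepsilon)^j$ for $0\le j\le J$.

**Lemma 2.** *Given weights $\theta\ge0$ on $V$, one can find in polynomial time sets $Y_1,\dots,Y_s\subseteq V$ and radii $R_i\in[r_0,r_J]$ such that*

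*(i) $Y_i$ has diameter at most $2R_i$,*

*(ii) $d(Y_i,Y_l)>\varepsilon\max(R_i,R_l)$ for $i\ne l$,*

*(iii) $\sum_i\theta(Y_i)\ge\theta(V)/4$.*

*Proof.* Let $B(z,r)$ denote the closed ball, and start with $U=V$. For $j=J-1,\dots,0$, repeat the following step as long as possible. Find $z\in V$ such that $Y=B(z,r_j)\cap U$ has positive weight and

$$\theta(Y)\ge\tfrac12\,\theta\big(B(z,r_{j+1})\cap U\big).$$

Output $Y$ with radius $r_j$, and delete $B(z,r_{j+1})$ from $U$.

Property (i) is clear. Later sets have no larger radius and avoid the deleted ball, which gives (ii).

By induction, after stage $j$ every ball of radius $r_j$ contains weight at most $2^{j-J}\theta(V)$ of $U$. At the end, each node of $U$ therefore weighs at most $\theta(V)/(2n)$. So at least half of the weight was deleted, and at least half of the deleted weight was output. □

**Proposition 1.** *Let $\varphi$ be a family of directed paths with weights $\varphi_P\ge0$, loading each arc by at most $L$, where $L>0$. One can find in polynomial time a pattern whose profit $\Pi$ satisfies*

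$$d(\varphi)\le\kappa\beta\,\big(L\Pi+H\mu\gamma(\varphi)\big),\qquad\kappa=2600.$$

*Proof.* For a path $P=(x_0,\dots,x_q)$ of $\varphi$, let $g_i=\max_{l\le i}d(x_0,x_l)$. Define the *progress* of $P$ on the arc $(x_i,x_{i+1})$ as $g_{i+1}-g_i$. It is at most $d(x_i,x_{i+1})$, and the total progress of $P$ is at least $d(P)$. Call an arc *long* if $d(a)>r_0$, and *short* otherwise.

*Long arcs.* Let $\ell_a$ be the load of $a$, and let $E=\sum_{a\text{ long}}\ell_ad(a)$. Apply (6) with $\pi_a=\ell_a/L$ on long arcs and $\pi_a=0$ elsewhere. Since $\mu\le d(a)/2$ on long arcs, we get $E\le L\Pi_0+E/2+\mu b(\varphi)$. Hence

$$E\le2L\Pi_0+2\mu\gamma(\varphi).\tag{7}$$

*Short arcs.* Let $\theta(x)$ be the $\varphi$-weighted progress on short arcs leaving $x$. Then $d(\varphi)\le E+\theta(V)$. Apply Lemma 2 and put

$$S_i=\{x:d(x,Y_i)\le\varepsilon R_i/2\}.$$

These sets are pairwise disjoint by (ii).

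Fix $P$ and $i$. Consider the intervals $[g_l,g_{l+1}]$ of positive length that come from short arcs with tail in $Y_i$. They have disjoint interiors. Each lies in $[d(x_0,x_l),\,d(x_0,x_l)+r_0]$ with $x_l\in Y_i$, so all lie in one interval of length $2R_i+r_0$. Thus $P$ contributes at most $3R_i\varphi_P$ to $\theta(Y_i)$.

Let $F_i$ be the weight of the paths that meet $Y_i$ and end outside $S_i$. A path ends in at most one set $S_i$, and $\sum_P\varphi_P\le\gamma(\varphi)$. Therefore

$$\theta(V)\le4\sum_i\theta(Y_i)\le12\sum_iR_iF_i+12r_J\gamma(\varphi).\tag{8}$$

Each path $P$ counted in $F_i$ has a subpath $P_i$ from $Y_i$ to $V\setminus S_i$ whose arcs all have their tails in $S_i$. With weights $\varphi_P/L$, these subpaths form a single-commodity flow that respects unit capacities.

By integrality of minimum-cost flows, we can compute arc-disjoint paths $\mathcal P_i$ of the same kind with

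$$\sum_{Q\in\mathcal P_i}\Big(\frac{\varepsilon R_i}2-8\mu\gamma(Q)\Big)\ \ge\ \frac1L\sum_P\varphi_P\Big(\frac{\varepsilon R_i}2-8\mu-8\mu b(P_i)\Big).$$

Here $8\mu\le\varepsilon R_i/4$, and $d(Q)>\varepsilon R_i/2$ for every $Q\in\mathcal P_i$. The sets $S_i$ are disjoint, so $\mathcal P=\bigcup_i\mathcal P_i$ is arc-disjoint, and so are the subpaths $P_i$ of any one path $P$. Summing over $i$ and applying Lemma 1 gives a pattern with

$$27\Pi\ \ge\ d(\mathcal P)-8\mu\gamma(\mathcal P)\ \ge\ \frac1L\Big(\frac\varepsilon4\sum_iR_iF_i-8\mu\gamma(\varphi)\Big).$$

Combining this with (7), (8) and $r_J=32H\mu/\varepsilon$ yields

$$d(\varphi)\le\big(1298L\Pi+770H\mu\gamma(\varphi)\big)/\varepsilon.\qquad\square$$

### 3.3. Proof of Theorem 1

*Step 1: packing.* For each ordered pair of nodes, pack its commodities into bins of size $C$ by First Fit. At most one bin per pair is at most half full, and we call its commodities *light*. Every other bin is a *request*. If there is no request, go to Step 4.

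In an optimal design, the chain of commodity $k$ contains a physical path $P_k$. The weights $D^k/C$ on these paths load each arc by at most $|W|$ and have $\gamma$-cost at most OPT. The number of requests of a pair is at most twice its traffic divided by $C$. By linear programming, we can thus find a fractional routing $\varphi$ of the requests, one unit each, with load at most $L=2|W|$ and $\gamma(\varphi)\le2\,\mathrm{OPT}$.

*Step 2: a fractional design.* Put $\mu=L/(H\gamma(\varphi))$. For an unordered pair $uv$, let $N_{uv}$ be its number of requests. Let $m_M(uv)$ be the number of paths of the pattern $M$ with ends $u$ and $v$, in either order. With $Q$ ranging over the paths of the complete undirected graph on $V$, consider

$$\begin{aligned}\min\ &\sum_M\big(1+\mu\gamma(M)\big)\lambda_M\\ \text{s.t. }&\sum_{Q\text{ joins }u,v}\xi_Q=N_{uv},\qquad\sum_{Q\ni uv}\xi_Q\le\sum_Mm_M(uv)\lambda_M\quad\forall uv,\qquad\lambda,\xi\ge0.\end{aligned}$$

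Replacing dual link lengths by shortest-path distances puts the dual in the following form. It maximizes $\sum N_{uv}d(u,v)=d(\varphi)$ over the pseudometrics $d$ for which every pattern has profit at most 1.

If $d(\varphi)\ge2\kappa\beta L+1$, Proposition 1 finds a pattern of profit greater than 1. So the ellipsoid method [13] proves in polynomial time that no dual solution reaches this value, and it generates polynomially many patterns in doing so. The primal restricted to these patterns has value at most $2\kappa\beta L+1$.

Solve the restricted primal in arc-flow form, decompose the flows into paths, and pass to a basic solution. This solution has fewer than $n^2$ nonzero variables and satisfies

$$\sum_M\lambda_M=O(\beta)|W|,\qquad\sum_M\lambda_M\gamma(M)=O(\beta H)\gamma(\varphi).$$

*Step 3: rounding.* Take $\lceil\lambda_M\rceil$ copies of each pattern $M$. Give each copy two subbands, one for $M$ and one for its reverse. Every path of every copy is then available in both directions at the same cost.

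Route $\lfloor\xi_Q\rfloor$ requests along each $Q$. A pair $uv$ now needs at most $\sum_Mm_M(uv)\lambda_M$ lightpaths, and we install the cheapest available ones in the required directions. Giving each copy of $M$ the weight $\lambda_M/\lceil\lambda_M\rceil\le1$ shows that the total cost is at most $\sum_M\lambda_M\gamma(M)$.

Fewer than $n^2$ requests remain. Each gets a new subband and a cheapest direct lightpath, at total cost at most $\gamma(\varphi)$. So far we have used $O(\beta)|W|+O(n^2)$ subbands, at cost $O(\beta H)\gamma(\varphi)$. If $b=0$ and all $D^k=C$, then $\gamma(\varphi)=|K|$ and no commodity is light.

*Step 4: light commodities.* Their total size is at most $n^2C/2$. Give the link $e=uv$ the length $\ell(e)=1+\mathrm{dist}_b(u,v)$. Choosing one virtual path per light commodity so as to minimize $\sum_e\ell(e)\lceil\tau_e/C\rceil$, where $\tau_e$ is the traffic on $e$, is a uniform buy-at-bulk problem. It has a polynomial-time $O(\log n)$-approximation [6, 9, 12], and its optimum is at most OPT.

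Pack each direction of each link by First Fit. This takes at most $4\lceil\tau_e/C\rceil$ lightpaths on $e$, and $O(n^3)$ in all. Give each of them a new subband and a cheapest physical path. The cost is $O(\log n)\,\mathrm{OPT}$, and $\log n=O(\beta n^{1/\beta})$.

If $b=0$, route all light commodities through one fixed node instead. A node sending light traffic $\tau$ then needs at most $3\lceil\tau/C\rceil$ lightpaths to that node, while every design has at least $\lceil\tau/C\rceil$ lightpaths leaving it. The same holds for received traffic. This gives $O(n^2)$ lightpaths and cost at most $6\,\mathrm{OPT}$. □

## 4. Lower bounds

Throughout this section, $b=0$ and all commodities have size $C$.

The demands will follow straight lines in a torus of high dimension, and these lines cross at random. One subband cannot follow many lines for long, because of the crossings. A lightpath that changes line often advances slowly, because the directions it meets are nearly orthogonal.

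### 4.1. The networks

Let $\sigma$ be an integer larger than a suitable absolute constant. Put $m=\sigma^2$, and let $Z\ge\sigma^3$ be an integer. Give $\mathbb Z^m$ the norm $\|y\|=\frac1m\sum_i|y_i|$, and give the torus $\mathbb T=(\mathbb Z/2Z\mathbb Z)^m$ the quotient distance.

Let $F$ be a set of $N=32^m$ *labels*. Each label $f$ has a direction $v_f\in\{\pm1\}^m$, and all directions occur equally often.

The construction depends on a graph $X$ of one of two kinds:

(a) a simple graph, properly edge-coloured with colours $1,\dots,q$, whose independence number is $\alpha|V(X)|$;

(b) one vertex with a loop of colour 1, in which case $q=1$.

*Lines.* Let $\Lambda=V(X)\times\mathbb T\times F$. The *line* $(x,p,f)\in\Lambda$, of *type* $x$, is a path with nodes $(i,c)$ for $0\le i\le Z$ and $1\le c\le q$, in lexicographic order. The nodes $(i,\cdot)$ form *round* $i$ and have *position* $p+iv_f$. An edge between two rounds is a *move*.

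*Crossings.* In each round, each position holds exactly one line of each type and label. For each round $i$, position $z$ and edge $xy$ of colour $c$, match the $N$ lines of type $x$ at $z$ with the $N$ lines of type $y$ at $z$ by a uniformly random bijection. In case (b), use a uniformly random perfect matching of the $N$ lines. All these choices are independent.

Matched lines *cross*: their nodes $(i,c)$ are identified. Call the resulting multigraph $\Gamma$. Let $A\le2q(Z+1)|\Lambda|$ be its number of edges counted in both directions.

*The physical layer.* Replace each node of $\Gamma$ by an edge, its *gate*, with an entry end and an exit end. Replace each edge of $\Gamma$ by a two-edge path from the exit of its earlier node to the entry of its later node. The midpoint takes the position of the earlier node.

For each $(p,f)$, add a source hub at position $p$. Join it by two-edge paths to the first entries of the lines $(x,p,f)$, for all $x\in V(X)$. Likewise, join a sink hub at position $p+Zv_f$ to their last exits. Attach $r\le|V(X)|$ leaves to each hub. These additional nodes have the position of their hub.

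Finally, bidirect all edges. The arcs added with the hubs are called *access arcs*, and there are at most $12|\Lambda|$ of them.

*The traffic.* The $j$-th leaf of each source hub sends $\omega$ commodities to the $j$-th leaf of the corresponding sink hub. With $\rho=r/|V(X)|$, we have

$$|K|=\rho\omega|\Lambda|,\qquad n=O(qZ|\Lambda|).$$

Note that $n$ does not depend on $\omega$.

### 4.2. The reach of one subband

The *span* of a walk is the distance between the positions of its ends. A trail in $\Gamma$ splits into *runs*, its maximal subtrails along one line. Each run goes either forward or backward. Put $\psi(s)=s\min(1,s/\sigma)$. This function is superadditive, since $\psi(s)/s$ is nondecreasing.

**Lemma 3.** *Let $\delta_j=\alpha+2j^{-1/3}$ in case (a), and $\delta_j=8\ln(ej)/j$ in case (b). With probability at least $3/4$, the following holds for every $j\le\sigma$ and every $j$ consecutive rounds. Any set of lines, no two of which cross in these rounds, has size at most $\delta_j|\Lambda|$.*

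*Proof.* See Appendix B. □

A *window* is a directed trail of $m$ edges in $\Gamma$. If its runs have $s_1,\dots,s_t$ moves, we call it *bad* when its span exceeds $2\sigma+\sum_l\psi(s_l)$.

**Lemma 4.** *With probability at least $3/4$, at most $A/\sigma^3$ windows are bad.*

*Proof.* See Appendix C. □

**Proposition 2.** *There is a number $\eta$, with $\eta=O(\alpha+\sigma^{-1/3}+q/\sigma)$ in case (a) and $\eta=O(\log^2\sigma/\sigma)$ in case (b), such that the following holds with probability at least $1/2$.*

*(i) Any $k$ arc-disjoint paths of $G_2$ have total span at most $2mk+\eta Z|\Lambda|$.*

*(ii) Every design with at most $\rho\omega/(2\eta)$ subbands has at least $|K|Z/(4m)$ lightpaths.*

*Proof.* Assume the conclusions of Lemmas 3 and 4.

(i) Delete the access arcs from the paths; these arcs have span zero. If a path ends at the midpoint of an edge of $\Gamma$, delete that half-edge too, which loses span at most $2k$ in all. Contracting the gates leaves at most $k+12|\Lambda|$ trails in $\Gamma$. Together they use each edge at most once in each direction.

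Cut each trail into windows and a remainder of fewer than $m$ edges. There are at most $A/m$ windows. The bad ones have total span at most $mA/\sigma^3=A/\sigma$. Let $\Psi$ be the sum of $\psi(s)$ over the runs of the uncut trails, where $s$ is the number of moves of the run. By superadditivity, the total span is at most

$$2k+m(k+12|\Lambda|)+3A/\sigma+\Psi\ \le\ 2mk+O(qZ|\Lambda|/\sigma)+\Psi.\tag{9}$$

Let $T_j$ be the total number of moves in runs having at least $j$ moves. Then $\Psi=\frac1\sigma\sum_{j=1}^\sigma T_j$, and trivially $T_j\le2Z|\Lambda|$.

For $j\ge4$, divide the rounds into blocks of $j'=\lfloor j/4\rfloor$ consecutive rounds, ignoring an incomplete last block. A run with $s\ge j$ moves has $s-1$ consecutive rounds in its interior. At least $s-1-2(j'-1)\ge s/2$ of these rounds belong to blocks that lie wholly in its interior.

A run traverses the gate of each of its interior nodes. By arc-disjointness, the forward runs containing a given block in their interior therefore lie on distinct lines, no two of which cross in that block. The same holds for backward runs. Lemma 3 gives $T_j/2\le2(Z+1)\delta_{j'}|\Lambda|$. Hence

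$$\Psi=O\Big(\frac{Z|\Lambda|}\sigma\Big(1+\sum_{j=1}^\sigma\delta_j\Big)\Big).$$

Substituting in (9) proves (i).

(ii) Each lightpath carries at most one commodity, and the ends of each commodity are at distance $Z$. So the lightpaths have total span at least $|K|Z$. If there are $k$ lightpaths and $B\le\rho\omega/(2\eta)$ subbands, summing (i) over the subbands gives

$$|K|Z\le2mk+B\eta Z|\Lambda|\le2mk+|K|Z/2.\qquad\square$$

### 4.3. Hop count and integrality gap

**Theorem 2.** *For all integers $\beta,h\ge1$, there is a bidirected network of maximum degree three, on*

$$n\le(2\beta h)^{O(\beta^2\log^4 2\beta)}$$

*nodes, with the following property. For every even $|W|$, it carries a feasible instance in which every design with at most $\beta|W|$ subbands has at least $h|K|$ lightpaths.*

*Proof.* Use case (b) with $r=1$ and $\omega=|W|/2$. Routing each commodity along its line loads each arc by at most $2\omega$. Using a separate one-arc lightpath for each commodity and each arc of its route, we see that the instance is feasible.

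Choose $\sigma=O(\beta\log^22\beta)$ so that $\eta\le1/(4\beta)$, and put $Z=4\sigma^3h$. Fix crossings for which Proposition 2 holds. Since $\beta|W|\le\omega/(2\eta)$, every design in question has at least $|K|Z/(4m)\ge h|K|$ lightpaths. Finally, $n=O(Z(64Z)^m)=(2\beta h)^{O(m)}$. □

For fixed $\beta$ and growing $h$, this gives $h\ge n^{\Omega(1/(\beta^2\log^42\beta))}$.

**Corollary 1.** *For every fixed $\beta\ge1$, there are arbitrarily large feasible instances with $|W|=2$ such that*

*(i) the linear relaxation of (1)–(5), strengthened by all virtual-layer inequalities, has value at most $|K|$,*

*(ii) every design with at most $2\beta$ subbands costs at least $n^{\Omega(1/(\beta^2\log^42\beta))}|K|$.*

*Proof.* Take the instances of Theorem 2, which give (ii). For each commodity $k$, with $e=(o_k,t_k)$ and $w=1,2$, set $x^k_{ew}=y_{ew}=1/2$. Set $z^{ew}_a=1/2$ on the route along its line, and set all other variables to zero.

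Constraints (4) hold. Constraints (5) hold because each arc lies on at most two routes. The point $(x,y)$ is the average of two binary solutions of (1)–(3), in which all commodities go directly on subband 1 or all go directly on subband 2. So it satisfies every virtual-layer inequality. Its cost is $|K|$. □

### 4.4. Hardness of approximation

We use the following theorem of Alon, Feige, Wigderson and Zuckerman [2]. There is $c_0>0$ such that, for every sufficiently large constant $\Delta$, the following is NP-hard: given a graph of maximum degree at most $\Delta$ and an integer $r'$, distinguish independence number at least $r'$ from independence number at most $r'\Delta^{-c_0}$.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for every fixed $\beta\ge1$. Unless NP = ZPP, no polynomial-time algorithm returns, for every feasible instance, a design with at most $\beta|W|$ subbands and cost at most $n^{1/(2\beta)^c}\,\mathrm{OPT}$. This remains true for $b=0$ and $D^k=C$, both when $|W|=2$ and when $|W|\ge n^t$ for any fixed $t$.*

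*Proof.* Let $(X,r')$ be an instance of the problem above. We may assume that $X$ is large and that $|V(X)|/(\Delta+1)\le r'\le|V(X)|$, since otherwise the answer is easy to find.

Colour the edges of $X$ greedily with $q=2\Delta$ colours. Use case (a) with

$$r=\lfloor r'/2\rfloor,\qquad Z=|V(X)|,\qquad|W|=\omega\in\{2,\,2n^t\}.$$

Then $1/(3\Delta+3)\le\rho\le1/2$. For constant $\Delta$ and $\sigma$, the construction takes randomized polynomial time.

The instance is always feasible. Spread the $r\omega$ commodities of each source hub evenly over its lines. Each line receives at most $\omega/2$ of them, so every arc has load at most $\omega$, and one-arc lightpaths give a design.

Suppose that $X$ has an independent set $\{x_1,\dots,x_r\}$. For every $(p,f)$, connect the $j$-th pair of leaves along the line $(x_j,p,f)$. Lines cross only when their types are adjacent, so these routes form a pattern. Installing it on all $\omega$ subbands gives $\mathrm{OPT}\le|K|$, whatever the crossings are.

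Suppose instead that the independence number is at most $r'\Delta^{-c_0}$. Then $\alpha\le3\rho\Delta^{-c_0}$. Choose first $\Delta$ and then $\sigma$, both $(2\beta)^{O(1)}$, so that $\beta\eta\le\rho/2$. By Proposition 2, with probability at least $1/2$ every design with $\beta|W|$ subbands costs at least $|K|Z/(4m)$.

For large $X$ we have $n\le Z^{m+3}$, and so $Z/(4m)>n^{1/(m+4)}$. Choose $c$ with $(2\beta)^c\ge m+4$. Run the supposed algorithm, and accept if its design costs at most $n^{1/(m+4)}|K|$. This test always accepts in the first case, and rejects with probability at least $1/2$ in the second. Hence NP ⊆ coRP, which implies NP = ZPP. □

Because $|W|\ge n^t$ is allowed, an additive polynomial number of subbands, as in Theorem 1, does not escape this bound.

## 5. Concluding remarks

When $|W|$ is large, multiplying the spectrum by $O(\beta)$ brings the cost within $O(\beta n^{1/\beta})$ of the optimum. Unless NP = ZPP, no constant factor removes the polynomial loss. For polyhedral methods, Corollary 1 shows that a subpolynomial worst-case gap requires inequalities that take the physical layer into account.

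Two questions remain open. The exponent of the hop count lies between $1/(\beta^2\log^42\beta)$ and $1/\beta$, up to constants, and we have not determined it. Also, Theorem 1 gives a purely multiplicative bound on the spectrum only when $|W|$ is polynomially large, and we do not know how far its additive term can be reduced. Its constants are large, and we make no claim about practical performance.

## References

[1] A. Aggarwal, A. Bar-Noy, D. Coppersmith, R. Ramaswami, B. Schieber, and M. Sudan. Efficient routing in optical networks. *J. ACM*, 43(6), 1996.

[2] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5, 1995.

[3] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5), 2010.

[4] M. Andrews and L. Zhang. Complexity of wavelength assignment in optical network optimization. *IEEE/ACM Trans. Networking*, 17(2), 2009.

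[5] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.

[6] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *FOCS*, 1997.

[7] A. Benhamiche, A. R. Mahjoub, N. Perrot, and E. Uchoa. Polyhedral study for the capacitated multi-layer network design with unsplittable demands. *Cahier du LAMSADE* 390, 2019.

[8] J.-C. Bermond, L. Gargano, S. Perennes, A. A. Rescigno, and U. Vaccaro. Efficient collective communication in optical networks. *Theoretical Computer Science*, 233, 2000.

[9] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

[10] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. arXiv:1208.1272, 2012.

[11] G. Dahl, A. Martin, and M. Stoer. Routing through virtual paths in layered telecommunication networks. *Operations Research*, 47(5), 1999.

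[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 69(3), 2004.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[15] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, 1982.

[16] J. Kleinberg and A. Kumar. Wavelength conversion in optical networks. *J. Algorithms*, 38(1), 2001.

[17] K. Li. Inapproximability results for wavelength assignment in WDM optical networks. *Informatica*, 21(2), 2010.

[18] S. Raghavan and D. Stanojević. Branch and price for WDM optical networks with no bifurcation of flow. *INFORMS J. Computing*, 23(1), 2011.

[19] R. Ramaswami and G. Sasaki. Multiwavelength optical networks with limited wavelength conversion. In *INFOCOM*, 1997.

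[20] G. Wilfong and P. Winkler. Ring routing and wavelength translation. In *SODA*, 1998.

# Appendices

## Appendix A. Proof of Lemma 1

By (6), the first and last arcs of the paths of $\mathcal P$ have total $d$-length at most $\Pi_0+2\mu\gamma(\mathcal P)$. It remains to handle the interiors of the paths with at least two arcs.

Let $\deg(x)$ be the number of paths having $x$ as an interior node. For such a path $P$, let $u_P$ and $v_P$ be its first and last interior nodes. Let its *pivot* $w_P$ be an interior node of largest degree. We first bound $\sum_Pd(w_P,v_P)$.

Independently for each $P$, choose uniformly one of the $\deg(w_P)$ paths having $w_P$ in their interior. Let $a_P=(x_P,w_P)$ be the arc by which that path enters $w_P$. The *candidate* of $P$ is $a_P$ followed by the part of $P$ from $w_P$ to $v_P$. Put

$$g_P=\max\{0,\ d(x_P,v_P)-\mu\gamma(P)-\mu b(a_P)\}.$$

If $g_P>0$, the candidate contains a path from $x_P$ to $v_P$ of profit at least $g_P$. By the triangle inequality,

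$$d(w_P,v_P)\le g_P+d(a_P)+\mu\gamma(P)+\mu b(a_P).$$

Each arc is chosen at most once in expectation, and all chosen arcs belong to paths of $\mathcal P$. At most $|\mathcal P|$ choices are made. So (6) gives

$$\sum_Pd(w_P,v_P)\le\sum_P\mathbb E\,g_P+\Pi_0+3\mu\gamma(\mathcal P).\tag{10}$$

Now *select* each path independently with probability $1/6$. A *conflict* of $P$ is a selected path $P'\ne P$ such that

(i) $a_P$ belongs to $P'$, or

(ii) $a_{P'}=a_P$, or

(iii) $(x_{P'},v_{P'})=(x_P,v_P)$.

Condition on the choices of $P$. Each kind of conflict occurs at most $1/6$ times in expectation:

- For (i), only one path contains $a_P$.
- For (ii), at most $\deg(w_P)$ paths have pivot $w_P$, and each chooses $a_P$ with probability $1/\deg(w_P)$.
- For (iii), at most $\deg(v_P)$ paths $P'$ have $v_{P'}=v_P$. Each has a pivot of degree at least $\deg(v_P)$. As there are no parallel arcs, each has $x_{P'}=x_P$ with probability at most $1/\deg(v_P)$.

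Let $c_P$ count the conflicts of $P$, with multiplicity over the three kinds. The selected paths with $c_P=0$ and $g_P>0$ have arc-disjoint candidates with distinct ends. They yield a pattern of profit at least

$$\Phi=\sum_{P\text{ selected}}g_P(1-c_P),\qquad\text{where}\quad\mathbb E\,\Phi\ge\frac1{12}\sum_P\mathbb E\,g_P.$$

The quantity $\Phi$ is a sum of terms that each depend on the choices of at most two paths. So the method of conditional expectations finds an outcome with $\Phi\ge\mathbb E\,\Phi$ in polynomial time.

The mirror argument, using arcs that leave the pivots, bounds $\sum_Pd(u_P,w_P)$ in the same way. Let $\Pi$ be the largest of $\Pi_0$ and the profits of the two patterns found. By (10), each of the two sums is at most $13\Pi+3\mu\gamma(\mathcal P)$. Adding the end arcs gives $d(\mathcal P)\le27\Pi+8\mu\gamma(\mathcal P)$. □

## Appendix B. Proof of Lemma 3

Fix $j\le\sigma$ consecutive rounds. Call a set of lines *free* if no two of them cross in these rounds. We may assume $\delta_j<1$.

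*Case (a).* Put $\vartheta=j^{-1/3}$, and fix $I\subseteq\Lambda$ with $|I|>(\alpha+2\vartheta)|\Lambda|$. In a given round, call a type *heavy* at position $z$ if $I$ contains at least $\vartheta N$ lines of that type at $z$. Let $h_z$ be the fraction of types that are heavy at $z$. The average of $h_z$ over $\mathbb T$ is at least $\alpha+\vartheta$.

The heavy types at $z$ span at least $(h_z-\alpha)|V(X)|$ edges, since deleting one end of each such edge leaves an independent set. So in each round, at least $\vartheta|V(X)||\mathbb T|$ of the random bijections join two heavy types. Each of them avoids matching two lines of $I$ with probability at most $(1-\vartheta)^{\vartheta N}\le e^{-\vartheta^2N}$.

Thus $I$ is free with probability at most $e^{-j\vartheta^3|\Lambda|}=e^{-|\Lambda|}$. The probability that some such set is free is at most $(2/e)^{|\Lambda|}$.

*Case (b).* A random perfect matching of $N$ points matches no two of $l$ given points with probability at most $e^{-l(l-1)/(2N)}$. This follows by revealing their partners one at a time.

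Let $k$ be the least integer above $\delta_j|\Lambda|$, and put $u=k/|\Lambda|$. Then $u\ge1/j$, so $uN\ge2$. By convexity over the positions, a fixed set of $k$ lines has no crossing in a given round with probability at most

$$e^{-k(uN-1)/(2N)}\le e^{-ku/4}.$$

So it is free with probability at most $e^{-jku/4}\le(ej)^{-2k}$. There are at most $(e/u)^k\le(ej)^k$ such sets. The probability that one of them is free is therefore at most $e^{-k}\le e^{-|\Lambda|/\sigma}$.

In both cases there are at most $\sigma(Z+1)$ choices of rounds, and $|\Lambda|\ge(64Z)^m$. A union bound completes the proof. □

## Appendix C. Proof of Lemma 4

A window is determined by its first directed edge and a word of length $m-1$ over three letters: continue, switch line and go forward, or switch line and go backward.

Fix the word. For the first edge, fix the type of its line, its place along that line and its direction, and choose the parameters $p$ and $f$ of the line uniformly. The fixed data determine whether the walk is defined. They also determine the number $t\le m$ of runs, their orientations, and their numbers of moves $s_1,\dots,s_t$. Let $f_1,\dots,f_t$ be the labels of the runs.

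Reveal a crossing only when the walk switches line there. Suppose that the labels so far are distinct. The only revealed crossing on the current line is then the one where the walk entered it, and the next switch happens at a different node. So the next label is uniform over a set of at least $N-2m$ labels.

It follows that some label repeats with probability at most $2m^2/N$. Also, each sequence of $t$ distinct labels has probability at most $(N-2m)^{-t}\le2N^{-t}$. Up to this error and a factor 2, we may therefore treat the directions $v_{f_l}$ as independent and uniform in $\{\pm1\}^m$.

The displacement of the window is $\sum_l\pm s_lv_{f_l}$. A run with $s_l>\sigma$ contributes at most $s_l=\psi(s_l)$ to its norm. Let $y$ be the sum over the other runs, and let $S=\sum s_l^2$ over those runs. If the window is bad, then $S>0$ and

$$\|y\|>\tau:=2\sigma+S/\sigma.$$

Note that $\tau^2\ge8S$.

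We have $\|y\|=\max_{u\in\{\pm1\}^m}\langle u,y\rangle/m$. For fixed $u$, the product $\langle u,y\rangle$ is a sum of independent random signs whose squared coefficients add up to $mS$. By Hoeffding's inequality,

$$\Pr[\|y\|>\tau]\le2^m\exp\Big(-\frac{m\tau^2}{2S}\Big)\le(2e^{-4})^m.$$

Summing over first edges and words, the expected number of bad windows is at most

$$A\,3^m\Big(2(2e^{-4})^m+\frac{2m^2}{32^m}\Big)\le A\big(2\cdot9^{-m}+2m^2\,10^{-m}\big).$$

For large $\sigma$ this is at most $A/(4\sigma^3)$, and Markov's inequality completes the proof. □
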